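\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\opt}{opt}

\begin{document}
\title{A Short Proof of the $(2\lambda+1)$-Approximation for Path-based Coflow Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In Path-based Coflow Scheduling, groups of flows are sent along fixed paths through a network with unit node capacities, and the goal is to minimize the total weighted completion time of the groups. Eckl, Peter, Schiffer, and Albers gave a $(2\lambda+1)$-approximation for this problem, and a $2\lambda$-approximation for zero release times, where $\lambda$ is the largest number of nodes on a path.

We prove both bounds with one counting lemma and one induction, without a linear program or its dual. The algorithm is deterministic and combines two known rules, the ordering of Mastrolilli et al.\ and first-fit scheduling. The simplification lies in the analysis, which is a local ratio argument. The same proof gives the same ratios for arbitrary positive integer node capacities, provided that several data units of a flow may share a time step. This removes the capacity disparity $\Delta$ from the bounds of Eckl et al.
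\end{abstract}

\section{Introduction}

A stage of a distributed computation often has to wait until a whole collection of data transfers has ended. Chowdhury and Stoica~\cite{CS} called such a collection a \emph{coflow}. Much of the theory of coflows concerns a bipartite switch, where each transfer occupies one input and one output port. Eckl, Peter, Schiffer, and Albers~\cite{EPSA} proposed \emph{Path-based Coflow Scheduling} (PCS), where a transfer occupies all nodes of a prescribed path in an arbitrary network. Their main theorem bounds the approximation ratio in terms of the path length.

This paper gives an elementary proof of that theorem. We begin with the problem, then describe the known routes to the theorem, and finally explain which of their steps can be left out.

\subsection{Definition of the Problem}

An instance consists of a network and $n$ coflows. Coflow $k\in[n]$ has a rational weight $w_k\ge0$, an integer release time $r_k\ge0$, and a nonempty set of flows. Each flow has to send a positive integer number of data units along a given path with at least one and at most $\lambda$ nodes. We call these units \emph{packets}. All numbers may be encoded in binary.

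A \emph{schedule} assigns to each packet of coflow $k$ an integer time step $t>r_k$, such that packets whose paths share a node receive different steps. The \emph{completion time} $C_k$ is the last step assigned to a packet of $k$. PCS asks for a schedule that minimizes $\sum_k w_kC_k$. We write $\opt$ for the minimum.

\subsection{Related Work}

Eckl et al.~\cite{EPSA} solve a linear program with exponentially many constraints by the ellipsoid method and derive deadlines from its solution. They meet scaled versions of these deadlines by repeatedly extracting kernels from an oriented line graph.

Two simpler routes are known for the bipartite case, and both carry over to paths. Shafiee and Ghaderi~\cite{SG} sort the coflows by the solution of a compact linear program with ordering variables and then apply list scheduling. The second route starts from Concurrent Open Shop, which is PCS with $\lambda=1$. For zero release times, Mastrolilli et al.~\cite{MQSSU} gave a primal-dual $2$-approximation for this problem, and no smaller constant is possible unless $\mathrm P=\mathrm{NP}$~\cite{SS}. Ahmadi et al.~\cite{AKPY} extended the primal-dual method to bipartite coflows, handling release times by additional dual variables and a case distinction. Agarwal et al.~\cite{Sincronia} combined the primal-dual order with greedy scheduling. This combination is the simplest earlier route we know. Its algorithm solves no linear program, but its analysis rests on one. Table~\ref{tab:routes} compares the approaches.

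\begin{table}[t]
\centering\small
\caption{Ingredients of the different proofs}\label{tab:routes}
\begin{tabular}{llll}
\toprule
 & \textbf{order} & \textbf{bound on the optimum} & \textbf{schedule}\\
\midrule
\cite{EPSA} & LP solution & exponential-size LP & kernels\\
\cite{SG} & LP solution & ordering LP & greedy\\
\cite{MQSSU,Sincronia} & weight reduction & dual of exponential-size LP & greedy\\
here & weight reduction & $1+\dots+D\ge D^2/2$ & greedy\\
\bottomrule
\end{tabular}
\end{table}

Our analysis uses the local ratio technique of Bar-Yehuda and Even~\cite{BE}, whose close relation to primal-dual analysis is explained in~\cite{BR}. Mestre~\cite{Mestre} applied the technique in a similar way to data migration, a related min-sum edge scheduling problem.

For $\lambda=2$, more involved methods give better ratios. Rohwedder and Schnaars~\cite{RS25} and Cherniavskii et al.~\cite{Cher} treat bipartite networks, where the latter obtain $2.77$ without and $3.17$ with release times. For general graphs and zero release times, a ratio of $3.93$ is known~\cite{RS26}. These results do not cover longer paths.

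\subsection{Contribution}

We reprove the main theorem of~\cite{EPSA}.

\begin{theorem}\label{thm:main}
For PCS with unit node capacities, a deterministic polynomial-time algorithm finds a schedule with
\[
\sum_k w_kC_k\le 2\lambda\cdot\opt+\sum_k w_kr_k .
\]
In particular, it is a $(2\lambda+1)$-approximation for arbitrary release times and a $2\lambda$-approximation for zero release times.
\end{theorem}

We claim no novelty for the two rules that make up the algorithm. The order is that of Mastrolilli et al.~\cite{MQSSU}, and the multipliers $\eps$ below are their dual values. The first-fit bound~\eqref{eq:upper} appears for $\lambda=2$ in~\cite{SG}, and the count~\eqref{eq:lower} is a weak form of Queyranne's inequality~\cite{Q}.

Our contribution is the short argument that joins these pieces. The primal-dual route formulates a relaxation, takes its dual, verifies a dual solution, and compares the dual objective with the cost of the order. We replace these four steps by a direct comparison with an optimal schedule. Since the induction bounds $C_k-r_k$, release times need no separate treatment. The proof in Section~\ref{sec:method} invokes no outside result. In particular, it does not assume the $2$-approximation for Concurrent Open Shop, which it contains as a special case.

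Section~\ref{sec:ext} extends the proof to general node capacities and to a randomized rule that never changes the weights. Appendix~\ref{app:improve} recovers the slightly sharper constants of~\cite[Appendix~C]{EPSA}.

\section{Methodology}\label{sec:method}

The proof has two steps. In Section~\ref{sec:weights}, we exhibit weights for which first-fit is good in \emph{every} order. In Section~\ref{sec:alg}, we subtract a multiple of these weights from the given ones until some coflow has weight zero. That coflow can go last at no cost, and induction handles the others.

From now on, we call coflows \emph{jobs}. We fix an optimal schedule of the whole instance and denote its completion times by $C_k^*$.

\subsection{Weights for Which Every Order Is Good}\label{sec:weights}

Let $S$ be a nonempty set of jobs. A \emph{first-fit schedule} of $S$ is built by inserting the packets of $S$ one by one, in any order. Each packet takes the earliest step after its release time in which all nodes of its path are free.

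Choose a \emph{busiest node} for $S$, that is, a node used by the largest number $D$ of packets of $S$. Let $L_k$ of these packets belong to job $k$, so that $\sum_{k\in S}L_k=D\ge1$.

\begin{lemma}\label{lem:load}
Every first-fit schedule of $S$ satisfies
\[
\sum_{k\in S}L_k(C_k-r_k)\le2\lambda\sum_{k\in S}L_kC_k^* .
\]
\end{lemma}

\begin{proof}
A packet shares a node with at most $\lambda(D-1)$ other packets of $S$, and each of them blocks only one step. Hence, for all $k\in S$,
\begin{equation}\label{eq:upper}
C_k-r_k\le\lambda(D-1)+1\le\lambda D .
\end{equation}
In the optimal schedule, the $D$ packets at the busiest node take distinct steps, and those of job $k$ take steps no later than $C_k^*$. Hence,
\begin{equation}\label{eq:lower}
\sum_{k\in S}L_kC_k^*\ge1+2+\dots+D\ge D^2/2 .
\end{equation}
Thus $\lambda D^2$ lies between the two sides of the claimed inequality.
\end{proof}

\subsection{The Scheduling Algorithm}\label{sec:alg}

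We run Algorithm~\ref{alg:main} on the set of all jobs with the given weights. Each call returns a first-fit schedule of its job set.

\begin{algorithm}[ht]
\lIf{$S=\emptyset$}{\Return the empty schedule}
choose a busiest node for $S$ and compute its loads $L_k$, $k\in S$\;
choose $\ell\in S$ with $L_\ell>0$ and smallest ratio $\eps:=w_\ell/L_\ell$\;
compute \textsc{Schedule}$(S\setminus\{\ell\},\,w-\eps L)$\;
insert the packets of $\ell$ by first-fit, flow by flow, and \Return the result\;
\caption{\textsc{Schedule}$(S,w)$}\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on $|S|$ that, for all $w\ge0$, the output of \textsc{Schedule}$(S,w)$ satisfies
\begin{equation}\label{eq:inv}
\sum_{k\in S}w_k(C_k-r_k)\le2\lambda\sum_{k\in S}w_kC_k^* .
\end{equation}
This is trivial for $S=\emptyset$. Otherwise, let $w'=w-\eps L$. The choice of $\ell$ gives $\eps\ge0$, $w'\ge0$, and $w'_\ell=0$. Inserting $\ell$ moves no other packet, so by induction \eqref{eq:inv} holds with $w'$ in place of $w$. By Lemma~\ref{lem:load}, it holds with $L$ in place of $w$. It therefore holds for $w=w'+\eps L$.

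For $S=[n]$, this is the bound of the theorem. The two ratios follow because $r_k\le C_k^*$.

It remains to check the running time. There are $n$ nontrivial calls. Each keeps the weights between zero and their initial values and multiplies their common denominator by at most $L_\ell$, so their encoding length stays polynomial. We store the schedule as a list of time intervals, each with the set of flows that run throughout it. A flow of $c$ packets takes the first $c$ steps after its release time in which its path is free. Inserting it requires one scan of the list and creates at most two new interval boundaries, at its release time and at its last step. Hence the algorithm is polynomial even for flow sizes given in binary.
\end{proof}

\section{Extensions of the Algorithm}\label{sec:ext}

The two variants in this section each alter one part of the argument. Neither is needed for Theorem~\ref{thm:main}.

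\subsection{General Node Capacities}

Suppose that node $v$ can carry $u(v)\in\mathbb Z_{>0}$ packets per step. As in~\cite[Section~3.1]{EPSA}, these may include several packets of the same flow. Eckl et al.\ obtain the ratios $2\lambda\Delta+1$ and $2\lambda\Delta$, where $\Delta$ is the largest ratio of average to minimum capacity on a flow's path, rounded up. The factor $\Delta$ can be dropped.

\begin{theorem}\label{thm:cap}
Theorem~\ref{thm:main} holds for arbitrary positive integer node capacities, where packets of the same flow may share a step.
\end{theorem}

\begin{proof}
Let $N_v$ be the number of packets of $S$ that use node $v$. We now call a node $i$ busiest if it maximizes $D:=\lceil N_i/u(i)\rceil$, and we write $N=N_i=\sum_{k\in S}L_k$. First-fit regards a node as free while it has capacity left. The induction is unchanged, so we only have to reprove Lemma~\ref{lem:load}.

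When a packet is inserted, each node $v$ of its path carries fewer than $D\,u(v)$ packets in total and is therefore full in at most $D-1$ steps. This gives~\eqref{eq:upper}.

Let $t_1\le\dots\le t_N$ be the steps of the $N$ packets at node $i$ in the optimal schedule. Since $t_q\ge q/u(i)$, the integer $t_q+t_{N+1-q}$ exceeds $N/u(i)$ and is thus at least $D$. Summing over $q$ yields
\[
\sum_{k\in S}L_k(C_k-r_k)\le\lambda DN\le2\lambda\sum_{q=1}^N t_q\le2\lambda\sum_{k\in S}L_kC_k^* .
\]
For the running time, we also store the rate of each flow in each interval. A new flow uses the entire remaining capacity of its path in every step from its release up to, but possibly excluding, its last step. It therefore creates at most three new boundaries.
\end{proof}

\subsection{A Randomized Rule without Weight Updates}

If an expected guarantee suffices, even the subtraction of weights can be omitted. For equal weights, the rule is to pick a uniformly random packet at the busiest node and to put its job last. The idea of choosing with probability inversely proportional to the weight comes from Pitt's vertex cover algorithm~\cite{Pitt}.

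\begin{theorem}\label{thm:rand}
Assume unit node capacities and positive weights. Modify Algorithm~\ref{alg:main} so that it chooses $\ell=k$ with probability proportional to $L_k/w_k$ and recurses with unchanged weights. Then the bounds of Theorem~\ref{thm:main} hold in expectation.
\end{theorem}

\begin{proof}
Condition on the job set $S$ of a call and on its busiest node, and write the probabilities as $\gamma L_k/w_k$. Inequality~\eqref{eq:upper} holds for every outcome of the later choices. Together with~\eqref{eq:lower}, it gives
\[
\mathbb E\big[w_\ell(C_\ell-r_\ell)\big]\le\gamma\lambda D^2\le2\lambda\gamma\sum_{k\in S}L_kC_k^*=2\lambda\,\mathbb E\big[w_\ell C_\ell^*\big].
\]
Every job is chosen in exactly one call, so summing over the calls proves the claim.
\end{proof}

\section{Conclusion}

The ratios $2\lambda+1$ and $2\lambda$ for PCS follow from two counts at the busiest node. First-fit completes every job within $\lambda D$ steps of its release, while the $D$ packets at that node have an average step of at least $D/2$ in any schedule. Subtracting weights turns this comparison into a guarantee for arbitrary nonnegative weights. For $\lambda=2$, the factor $2\lambda$ can be beaten~\cite{RS26}. It would be interesting to know whether an equally elementary argument beats it for every $\lambda\ge2$.

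\appendix
\section{Slightly Sharper Constants}\label{app:improve}

The refinement in~\cite[Appendix~C]{EPSA} also holds for Algorithm~\ref{alg:main}.

\begin{theorem}
Assume unit node capacities and let $\rho=\frac{2n}{n+1}\lambda$. Algorithm~\ref{alg:main} is a $(\rho+1)$-approximation for arbitrary release times and a $\rho$-approximation if all release times are smaller than $\lambda$.
\end{theorem}

\begin{proof}
The first inequality in~\eqref{eq:upper} says that $C_k-r_k+\lambda-1\le\lambda D$. In the optimal schedule, the $L_k$ packets of job $k$ at the busiest node take distinct steps no later than $C_k^*$. These steps sum to at most $L_kC_k^*-L_k(L_k-1)/2$. Hence, by the Cauchy--Schwarz inequality,
\[
\sum_{k\in S}L_kC_k^*\ge\frac{D(D+1)}2+\sum_{k\in S}\frac{L_k(L_k-1)}2
=\frac12\Big(D^2+\sum_{k\in S}L_k^2\Big)\ge\frac{n+1}{2n}D^2 .
\]
Thus Lemma~\ref{lem:load} holds with $C_k-r_k+\lambda-1$ in place of $C_k-r_k$ and with $\rho$ in place of $2\lambda$. The same induction gives
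\[
\sum_k w_kC_k\le\rho\cdot\opt+\sum_k w_k(r_k-\lambda+1).
\]
The last sum is at most $\opt$, and it is nonpositive if $r_k\le\lambda-1$ for all $k$.
\end{proof}

\end{document}
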